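# FROM SEPARATE CUTS TO JOINT CUTS: A HORIZON-FREE CALIBRATION LAW FOR FINITE-STATE COMPUTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Offline $K$-label summaries with error $\varepsilon$ at each of $N$ cuts can leave the best $K$-state machine with error of order $N\varepsilon$. Is this loss anything more than a union bound over the cuts? We score the summaries by their *joint error*, the probability that at least one of them fails on the input. For independent finite observations, summaries with joint error $\varepsilon$ can be compiled into a machine with the same $K$ states and error at most $2^{6K-2}\varepsilon$, at every horizon. For two states the factor is 16. Joint error therefore determines the best online error of every individual task, up to a factor depending only on $K$. That factor must be at least $K/8$, and the result fails for dependent observations. As an application, for tasks computed by a permutation machine of fixed size, the loss $N\varepsilon$ improves to $O(\varepsilon\log(1/\varepsilon))$, and this order is attained.

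## 1 INTRODUCTION

An offline summary may be recomputed from the whole history whenever it is needed. An online memory must be computed from its previous value and one new observation. Anonymous (2027) compared the two at a common budget of $K$ values. For independent observations, if every cut admits a summary with error at most $\varepsilon$, the worst optimal online error is $\Theta(\min\{N\varepsilon,1\})$. This law describes a class of tasks. For a particular task, it leaves the online error anywhere between the cut error and about $2N$ times that error.

The cut score records how often each summary fails, but not whether different summaries fail on the same inputs. If all cuts are decoded correctly together on most inputs, must there be an accurate machine, however long the stream?

**Two ways to fail at many cuts.** The basic example of Anonymous (2027) asks for the parity of $A_i\oplus B_iC_i$ over 100 blocks of Bernoulli(0.1) bits. The natural one-bit summary fails in block $i$ when $B_i=C_i=1$. Each cut has error at most 1%, while the best two-state machine has error about 43%. However, *some* cut fails with probability $1-0.99^{100}\approx63\%$. A test of all cuts on the same input would have detected the difficulty.

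Now consider a sum of uniform residues modulo $2K$, and ask whether it ends in $\{0,\dots,K-1\}$. A summary rounds the current sum down to an even residue. It can give a wrong answer only if the final sum is $0$ or $K$, so all failures lie in one event of probability $1/K$. A machine that rounds after every observation accumulates its rounding errors. In fact, every $K$-state machine has error at least $1/8$ on long streams. Errors can thus accumulate online even when they coincide offline.

**How far can shared failures accumulate?** Write $E_{\mathrm{joint}}(K)$ for the least probability that some cut fails, and $E_{\mathrm{seq}}(K)$ for the least error of a $K$-state machine. We prove that every task with independent observations satisfies

$$E_{\mathrm{joint}}(K)\le E_{\mathrm{seq}}(K)\le 2^{6K-2}E_{\mathrm{joint}}(K). \tag{1}$$

The factor does not depend on the horizon, the alphabets or the probabilities of the labels. At any fixed memory budget, the union of the failure events accounts for the whole horizon cost.

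**Where the argument is new.** Earlier conversions resample a compatible past at each step and pay for every resampling (Du et al., 2023; Anonymous, 2027). We attach $O(K)$ distributions over pasts to each state and let them vote on the next state. A pigeonhole argument on the votes limits how often an error can be amplified. These distributions are used only to design the transition tables, so the machine stores nothing beyond its state.

## 2 Measuring failure across all cuts

We use the model of Anonymous (2027). Let $N,K\ge2$ and $[K]=\{0,\dots,K-1\}$. The observations $X=(X_1,\dots,X_N)$ are independent and take values in finite alphabets $\mathcal X_t$. Their joint law is $\mu$, and symbols of probability zero are discarded. The target is a Boolean function $f(X)$.

A *summary system* consists of encoders $e_t:\mathcal X_{1:t}\to[K]$ and decoders $d_t:[K]\times\mathcal X_{t+1:N}\to\{0,1\}$ for $1\le t\le N$. At $t=N$ the suffix is empty. No relation between different cuts is assumed. The system's *failure set* is

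$$\mathcal F=\{x:\ d_t(e_t(x_{\le t}),x_{>t})\ne f(x)\text{ for some }t\}. \tag{2}$$

Minimizing over summary systems, define

$$E_{\mathrm{cut}}(K)=\min\max_t\mathbb P\{d_t(e_t(X_{\le t}),X_{>t})\ne f(X)\},\qquad E_{\mathrm{joint}}(K)=\min\mu(\mathcal F).$$

The last cut affects neither optimum, since one may take $e_N=f$.

A machine has a fixed initial state, time-dependent updates $S_t=u_t(S_{t-1},X_t)\in[K]$, and a readout of $S_N$. Its least possible error is $E_{\mathrm{seq}}(K)$. Fresh random draws do not help, because they can be fixed at their best values.

These quantities satisfy

$$E_{\mathrm{cut}}(K)\le E_{\mathrm{joint}}(K)\le E_{\mathrm{seq}}(K)\le2(N-1)E_{\mathrm{cut}}(K). \tag{3}$$

The first inequality is immediate. For the second, encode a machine's state and decode by running that machine on the suffix. All cuts then give the same answer. The third is equation (14) of Anonymous (2027).

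## 3 The joint law: memory size replaces the horizon

Put $C_K=\min\{K^{2K},2^{6K-2}\}$, so that $C_2=16$.

**Theorem 1** (Joint calibration). *For all $N,K\ge2$, every task with independent finite observations satisfies*

$$E_{\mathrm{joint}}(K)\le E_{\mathrm{seq}}(K)\le C_KE_{\mathrm{joint}}(K). \tag{4}$$

Let $R_{N,K}$ be the least constant that can replace $C_K$ for all tasks of length $N$. By (3) and (4), $R_{N,K}\le\min\{2(N-1),C_K\}$. No absolute constant suffices.

**Theorem 2** (Necessary growth). *(a) If $N\ge3K^2$, then $R_{N,K}\ge K/8$. (b) If $K=2^{m-1}$ for an integer $m\ge N$, then $R_{N,K}\ge(N-1)/256$.*

Section 4 proves Theorem 1 and part (a). Appendix A proves part (b), which gives $\sup_KR_{N,K}=\Theta(N)$.

The condition $NE_{\mathrm{cut}}\to0$ guarantees vanishing online error, but an individual sequence of tasks need not satisfy it (Anonymous, 2027, Appendix D). Theorem 1 immediately gives an exact criterion.

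**Corollary 3** (Taskwise vanishing-error criterion). *Fix $K$. Along any sequence of tasks, with arbitrary horizons and alphabets, $E_{\mathrm{seq}}(K)\to0$ if and only if $E_{\mathrm{joint}}(K)\to0$.*

The law also removes the horizon from validation.

**Corollary 4** (A held-out certificate). *Fix a summary system independently of $M$ iid episodes, and let $\widehat r$ be the fraction of episodes on which some cut fails. For $0<\beta<1$, with probability at least $1-\beta$, the machine of Proposition 7 has error at most*

$$C_K\left(\widehat r+\sqrt{\frac{\ln(1/\beta)}{2M}}\right).$$

For $K=2$, $M=10{,}000$ and $\beta=0.05$, the confidence penalty is below $0.2$ at every horizon. The penalty in Proposition 12 of Anonymous (2027) is about $7.33$ at $N=300$. Both certificates concern machines built from the exact source law.

Finally, Theorem 1 gives new bounds for the original cut score. Call a task *$W$-reversible* if it is computed exactly by a $W$-state machine in which each observation, at each time, permutes the states.

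**Theorem 5** (Calibration for reversible tasks). *Let $0<\varepsilon\le1/4$. Every $W$-reversible task with $E_{\mathrm{cut}}(K)\le\varepsilon$ satisfies*

$$E_{\mathrm{seq}}(K)\le C_KW2^{W+2}\,\varepsilon\log_2(1/\varepsilon). \tag{5}$$

*For every $N\ge3$, some 4-reversible task of length $N$ has $E_{\mathrm{cut}}(2)\le\varepsilon$ and*

$$E_{\mathrm{seq}}(2)\ge\frac{\varepsilon}{128}\min\left\{\left\lfloor\frac{N-1}2\right\rfloor,\left\lfloor\log_2\frac1\varepsilon\right\rfloor\right\}. \tag{6}$$

Together with (3), this determines the two-state calibration profile of $W$-reversible tasks. For each fixed $W\ge4$ it is $\Theta(\varepsilon\min\{N,\log(1/\varepsilon)\})$. The parity example in the introduction also needs only four states, but its machine erases the pending bit after each block. Appendix B proves Theorem 5.

## 4 Why shared failures have a bounded cost

### 4.1 From jointly accurate summaries to one machine

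Suppose the machine is in state $s$ and reads $x$. We would like to move to a label that many pasts in state $s$ receive once $x$ is appended. If this move changes the decoded answer, each supporting past either belongs to a failing input or was already being answered wrongly. The second possibility is the obstacle, because old errors can then support new ones indefinitely.

To control this, we keep a ranked list of distributions over pasts, called *panels*. A low-ranked panel may be concentrated on few pasts but has a strong error guarantee. A high-ranked panel must be more spread out and has a weaker guarantee. At each transition, the low panels are replaced by the pasts that carry the chosen label. The higher panels inherit their guarantee from the vote of a lower one. The next lemma shows that a suitable label always exists.

**Lemma 6** (Choosing a label). *Let $(\lambda,L)$ be either $(K,K)$ or $(2,3K-1)$, and put $\theta_j=\lambda^{j-L}$. Let $p,q_0,\dots,q_L$ be probability vectors on $[K]$ with $\theta_jq_j\le p$ coordinatewise. There are a label $b$ and integers $0\le i<k\le L+1$ such that*

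$$p(b)\ge\theta_{k-1},\qquad q_i(b)\ge\lambda^{i-k}. \tag{7}$$

*Proof.* For $(\lambda,L)=(K,K)$, choose a most likely label for each of the $K+1$ vectors $q_j$. Two indices $i<j$ have the same chosen label $b$. Then $q_i(b)\ge1/K$ and $p(b)\ge\theta_j/K\ge\theta_i$. Take $k=i+1$.

For $(\lambda,L)=(2,3K-1)$, let $k(b)$ count the indices $j\in\{0,\dots,L\}$ with $\theta_j\le p(b)$. Then $p(b)<\theta_{k(b)}$, so $q_j(b)\le2^{k(b)-j}$ for every $j$. If the conclusion fails, we also have $q_j(b)<2^{j-k(b)}$ whenever $j<k(b)$. Hence every label satisfies

$$\sum_{j=0}^Lq_j(b)\le\sum_{j=0}^{k(b)-1}2^{j-k(b)}+\sum_{j=k(b)}^L2^{k(b)-j}<3.$$

Summing over labels gives $L+1<3K$, a contradiction. □

**Proposition 7** (Compilation by ranked panels). *Given a product source and encoders $e_1,\dots,e_N$, there is a deterministic $K$-state machine such that, for every target and every choice of decoders,*

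$$\mathbb P\{d_N(S_N)\ne f(X)\}\le C_K\,\mu(\mathcal F). \tag{8}$$

*Its update at time $t$ depends only on the source laws and encoders up to time $t$.*

*Proof.* Choose the pair in Lemma 6 for which $\lambda^{2L}=C_K$.

*Construction.* We define the updates in time order, starting from $S_0=0$. For a reachable state $s$ at time $t$, let $\rho_{t,s}$ be the law of $X_{\le t}$ given $S_t=s$. We maintain probability distributions $\nu^0_{t,s},\dots,\nu^L_{t,s}$ on prefixes such that

$$\theta_j\nu^j_{t,s}\le\rho_{t,s}. \tag{9}$$

Since $\theta_L=1$, this forces $\nu^L_{t,s}=\rho_{t,s}$. At time zero, each panel is the point mass on the empty prefix.

Fix a reachable $s$ and a symbol $x\in\mathcal X_{t+1}$. Obtain $\rho_{s,x}$ and $\nu^j_{s,x}$ by appending $x$ to prefixes drawn from $\rho_{t,s}$ and $\nu^j_{t,s}$. By independence, $\rho_{s,x}$ is the law of $X_{\le t+1}$ given $S_t=s$ and $X_{t+1}=x$.

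Let $p$ and $q_j$ be the laws of $e_{t+1}$ under $\rho_{s,x}$ and $\nu^j_{s,x}$. By (9), Lemma 6 applies and supplies $b,i,k$. Set $u_{t+1}(s,x)=b$ and

$$\widetilde\nu^j_{s,x}=\begin{cases}\rho_{s,x}(\,\cdot\mid e_{t+1}=b),&j<k,\\ \nu^j_{s,x},&j\ge k.\end{cases} \tag{10}$$

In both cases $\theta_j\widetilde\nu^j_{s,x}\le\rho_{s,x}$. The first case uses $p(b)\ge\theta_{k-1}\ge\theta_j$.

After treating all pairs, put $\omega_b(s,x)=\mathbb P\{S_t=s,X_{t+1}=x\mid S_{t+1}=b\}$ for each reachable $b$. Then $\rho_{t+1,b}=\sum_{s,x}\omega_b(s,x)\rho_{s,x}$. Define

$$\nu^j_{t+1,b}=\sum_{s,x}\omega_b(s,x)\widetilde\nu^j_{s,x}. \tag{11}$$

This preserves (9). Updates from unreachable states are arbitrary. Neither the target nor the decoders have been used.

*Error invariant.* Now fix $f$ and the decoders, and put $d_0(0,w)=f(w)$. For a suffix $w$, define

$$\begin{aligned}\phi_t(s,w)&=\rho_{t,s}\{v:\ vw\in\mathcal F\},\\ \psi^j_t(s,w)&=\nu^j_{t,s}\{v:\ vw\in\mathcal F\ \text{ or }\ f(vw)\ne d_t(s,w)\}.\end{aligned}$$

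We claim that, for every time, reachable state, suffix and rank,

$$\psi^j_t(s,w)\le\lambda^{L+j}\phi_t(s,w). \tag{12}$$

At time zero, both $\psi^j_0$ and $\phi_0$ equal $\mathbf 1\{w\in\mathcal F\}$, so the claim holds.

Assume (12) at time $t$. Fix a pair $(s,x)$, its chosen $b,i,k$, and a suffix $w$ following time $t+1$. Write $\phi=\phi_t(s,xw)$ and

$$D=\{v\in\mathcal X_{1:t+1}:\ vw\in\mathcal F\ \text{ or }\ f(vw)\ne d_{t+1}(b,w)\}.$$

We show that $\widetilde\nu^j_{s,x}(D)\le\lambda^{L+j}\phi$ in each of three cases.

1. *The panel is replaced: $j<k$.* If $e_{t+1}(v)=b$ and $f(vw)\ne d_{t+1}(b,w)$, then $vw\in\mathcal F$ by (2). Therefore
$$\widetilde\nu^j_{s,x}(D)\le\frac{\phi}{p(b)}\le\frac{\phi}{\theta_j}=\lambda^{L-j}\phi\le\lambda^{L+j}\phi.$$

2. *The panel is kept and $d_{t+1}(b,w)=d_t(s,xw)$.* Here $\widetilde\nu^j_{s,x}(D)=\psi^j_t(s,xw)$, and the induction hypothesis applies.

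3. *The panel is kept and $d_{t+1}(b,w)\ne d_t(s,xw)$.* Consider a length-$t$ prefix $v$ with $e_{t+1}(vx)=b$. Either $vxw\in\mathcal F$, or $f(vxw)=d_{t+1}(b,w)\ne d_t(s,xw)$. In both cases $v$ is counted by $\psi^i_t(s,xw)$. By (7) and the induction hypothesis,
$$\lambda^{i-k}\le q_i(b)\le\psi^i_t(s,xw)\le\lambda^{L+i}\phi.$$
Since $j\ge k$, this gives $\widetilde\nu^j_{s,x}(D)\le1\le\lambda^{L+k}\phi\le\lambda^{L+j}\phi$.

The set $D$ is the same for all pairs entering $b$. Averaging with the weights in (11) gives

$$\psi^j_{t+1}(b,w)\le\lambda^{L+j}\sum_{s,x}\omega_b(s,x)\phi_t(s,xw)=\lambda^{L+j}\phi_{t+1}(b,w),$$

which completes the induction.

Finally, take $t=N$, $j=L$ and the empty suffix. Panel $L$ is the true conditional input law, so (12) yields

$$\mathbb P\{f(X)\ne d_N(s)\mid S_N=s\}\le\lambda^{2L}\,\mathbb P\{X\in\mathcal F\mid S_N=s\}.$$

Averaging over $s$ proves (8). □

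Applying Proposition 7 to a system that minimizes $\mu(\mathcal F)$ proves the upper bound of Theorem 1. The lower bound is in (3). Corollary 4 follows by applying Hoeffding's inequality to the $M$ independent indicators of $\mathcal F$.

### 4.2 Why the factor must grow with memory

*Proof of Theorem 2(a).* Let the $X_t$ be uniform modulo $2K$. Let $Z_t\in\{0,\dots,2K-1\}$ be their running sum, and put $f=\mathbf 1\{Z_N<K\}$. Encode $\lfloor Z_t/2\rfloor$. The decoder adds the suffix to twice the label and obtains $Z_N$ or $Z_N-1$ modulo $2K$. Thus $\mathcal F\subseteq\{Z_N\in\{0,K\}\}$, and $E_{\mathrm{joint}}(K)\le1/K$.

For any deterministic $K$-state machine, put $\zeta=e^{\mathrm i\pi/K}$ and $\beta_t=\mathbb E[\zeta^{Z_t}\mid S_t]$. By independence, $\beta_{t+1}=\mathbb E[V\mid S_{t+1}]$, where $V=\beta_t\zeta^{X_{t+1}}$. Choose a unit complex number $c_s$ in the direction of $\beta_{t+1}$ on each state $s$, arbitrarily if that direction is undefined. Then

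$$\mathbb E|\beta_{t+1}|=\mathbb E\operatorname{Re}(\overline{c_{S_{t+1}}}V)\le\mathbb E\max_s\operatorname{Re}(\overline{c_s}V).$$

Given a state with $\beta_t\ne0$, the direction of $V$ is uniform on $2K$ equally spaced points. Each $c_s$ lies at angle less than $\pi/(2K)$ from at most one of them. At least half the points are therefore at angle at least $\pi/(2K)$ from every $c_s$. It follows that

$$\mathbb E|\beta_{t+1}|\le\frac{1+\cos(\pi/(2K))}2\,\mathbb E|\beta_t|\le e^{-\pi^2/(16K^2)}\,\mathbb E|\beta_t|.$$

For $N\ge3K^2$ we obtain $\mathbb E|\beta_N|\le1/4$.

The variable $g=\sin(\pi(Z_N+\frac12)/K)$ has sign $2f-1$, and $\mathbb E|g|\ge\mathbb Eg^2=1/2$. Write the machine's answer as a sign $\sigma(S_N)$, and let $\delta$ be its error. Then

$$\tfrac12-2\delta\le\mathbb E[\sigma(S_N)g]\le\mathbb E|\beta_N|\le\tfrac14.$$

Hence $\delta\ge1/8$. □

## 5 Two limits of the conversion

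**Independence cannot be dropped.** Take the task of Section 4.2 with $K=16$ and $N\ge768$, and condition the source on $Z_N\notin\{0,16\}$. The new law has density at most $16/15$ relative to a product law, and its joint error is zero. Every 16-state machine still has error at least $(1/8-1/16)/(15/16)=1/15$.

**Posterior resampling does not satisfy (8).** Let $N$ be odd and $X_1=(A,D)$, where $A$ is fair and $D$ is an independent Bernoulli($\varepsilon$) bit. Let all later observations be constant, and put $f=A$. Use the label $A$ at odd times and $A\oplus D$ at even times, and let every decoder return the label. Then $\mu(\mathcal F)=\varepsilon$.

The posterior compiler of Anonymous (2027) uses the conditional law of each label given its predecessor and the new observation. Here it flips its state independently with probability $\varepsilon$ at each step after the first. Its error is $[1-(1-2\varepsilon)^{N-1}]/2$, which tends to $1/2$ for every fixed $0<\varepsilon<1$.

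## 6 What the law gives a previous-action policy

Suppose a policy has $K$ freely writable, exactly echoed action codes that affect neither observations nor reward, and is rewarded for a correct terminal answer. Such a policy can implement any $K$-state machine (Anonymous, 2027, Section 6). Theorem 1 then places its optimal return $J_K^*$ in the interval

$$1-C_KE_{\mathrm{joint}}(K)\le J_K^*\le1-E_{\mathrm{joint}}(K).$$

The write rule in Proposition 7 needs neither the target nor the horizon. One rule therefore serves every terminal question that the given encoders answer with small joint error.

## 7 Related work

**From cut messages to online states.** The closest work is Anonymous (2027), from which we take the model and the last inequality in (3). Its upper bound is twice the sum of the cut errors. It builds on conversions from communication protocols to streaming algorithms by Woodruff & Yang (2019) and Du et al. (2023). Theorem 1 replaces that sum by the probability of the union, at a cost depending on $K$. The optimal union probability is also a lower bound on every task.

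**Partially specified machines.** Outside $\mathcal F$, each encoder groups prefixes into $K$ compatible classes. Classical state minimization requires such classes also to be closed under transitions (Paull & Unger, 1959). Brody et al. (2011) discuss the corresponding difficulty for ordered branching programs on partial domains. Proposition 7 shows that compatibility alone suffices approximately when the domain has nearly full product measure.

**Bounds that depend only on width.** Several results control arbitrarily long processes through their number of states. Examples include the decomposition of nonhomogeneous Markov chains (Sonin, 2008), layered graph traversal (Fiat et al., 1998), and the weight bound for regular branching programs (Braverman et al., 2014). They motivated the search for a horizon-free bound, and the last is a precedent for the role of reversibility in Theorem 5. Our proofs do not invoke them.

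**Sources of the examples.** The difficulty of maintaining a rounded sum is familiar from the coin problem (Braverman et al., 2020). Appendix A uses an idea from wet paper coding: an encoder meets a parity constraint by changing a position unknown to the receiver (Fridrich et al., 2005). The lower-bound task in Appendix B adapts the parity example of Anonymous (2027).

## 8 Discussion

For a fixed number of states, the best online error can be read from offline summaries up to a constant factor. It is enough to test all cuts on the same episode. The summaries need not admit recursive updates.

We have not determined the best dependence on $K$. Our bounds are

$$K/8\le\sup_NR_{N,K}\le2^{6K-2},$$

and whether a polynomial factor suffices remains open. The construction also uses exact conditional distributions, and we make no claim that its tables can be computed efficiently.

## A Large memories can pay the full horizon factor

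In this example, the offline encoder corrupts the same hidden coordinate at every cut. The machine has no room to remember which coordinate that is.

*Proof of Theorem 2(b).* Start from $Z_0=(1,\dots,1)\in\{\pm1\}^m$. For $t<N$, let $X_t$ be a uniform signed permutation matrix, and put $Z_t=X_tZ_{t-1}$. The last observation is a uniform coordinate index. The target asks whether that coordinate of $Z_{N-1}$ is positive.

*Joint error.* Let $J_t$ be the position to which the first coordinate has moved by time $t$. For $t<N$, encode $Z_t$ after flipping coordinate $J_t$ if this is needed to make the product of all coordinates positive. This uses $2^{m-1}=K$ labels. The decoder applies the remaining matrices and answers the query. Take $e_N=f$. A cut can fail only if $X_N=J_{N-1}$, so $E_{\mathrm{joint}}(K)\le1/m$.

*A packing bound.* Call $\beta\in[-1,1]^m$ *sharp* if at most $m/2$ of its coordinates have magnitude below $3/4$. For a sharp $\beta$, a uniform signed permutation $P$, and any $c\in\mathbb R^m$, we claim that

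$$\mathbb P\{\|P\beta-c\|_\infty<1/4\}\le2^{-m}. \tag{13}$$

Assume the event is nonempty, and put $T=\{j:|c_j|<1/2\}$. On the event, every position in $T$ receives a coordinate of magnitude below $3/4$. Thus $|T|\le m/2$.

Suppose $r$ coordinates of $\beta$ have magnitude below $1/4$. They must all be sent into $T$, which has probability at most $(|T|/m)^r\le2^{-r}$. Given the underlying permutation, each of the other $m-r$ coordinates has at most one admissible sign. This proves (13).

*Execution error.* Fix a deterministic machine. For $t<N$, put $\beta_t=\mathbb E[Z_t\mid S_t]$ and $G_t=m-\mathbb E\|\beta_t\|_2^2$, so that $G_0=0$. For $t\le N-2$, independence gives $\beta_{t+1}=\mathbb E[X_{t+1}\beta_t\mid S_{t+1}]$. This vector takes at most $2^{m-1}$ values. Orthogonality and a union bound in (13) give

$$G_{t+1}-G_t=\mathbb E\|X_{t+1}\beta_t-\beta_{t+1}\|_2^2\ge\tfrac1{32}\,\mathbb P\{\beta_t\text{ is sharp}\}.$$

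A vector that is not sharp has $m-\|\beta\|_2^2\ge7m/32$. While $G_t\le m/10$, Markov's inequality therefore makes $\beta_t$ sharp with probability at least $1/2$. Since $G_t$ is nondecreasing and $m\ge N$,

$$G_{N-1}\ge\min\{(N-1)/64,\ m/10\}=(N-1)/64.$$

Given $S_{N-1}$ and query $j$, every answer has error at least $(1-|\beta_{N-1,j}|)/2\ge(1-\beta_{N-1,j}^2)/4$. Hence

$$E_{\mathrm{seq}}(K)\ge\frac{G_{N-1}}{4m}\ge\frac{N-1}{256m}.$$

Comparison with $E_{\mathrm{joint}}(K)\le1/m$ proves the claim. □

## B Reversible tasks

### B.1 Rare states are rarely visited

**Lemma 8.** *Let $Y_0,\dots,Y_T$ be a Markov chain on $n$ points with time-dependent doubly stochastic transitions, and let $\pi_t$ be the law of $Y_t$. For every $\alpha\ge0$,*

$$\mathbb P\{\pi_t(Y_t)\le\alpha\text{ for some }t\}\le n\alpha.$$

*Proof.* Put $H_t=\{y:\pi_t(y)\le\alpha\}$. Let $h_t(y)$ be the probability that the chain started from $y$ at time $t$ avoids $H_{t'}$ at all later times $t'$. Decomposing by the last visit, the probability in question is

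$$\sum_t\sum_{y\in H_t}\pi_t(y)h_t(y)\le\alpha\sum_t\sum_{y\in H_t}h_t(y).$$

A chain with the same transitions and a uniform start remains uniform. The same decomposition for that chain, using the same sets $H_t$, gives $\sum_t\sum_{y\in H_t}h_t(y)/n\le1$. □

### B.2 From cut error to joint error

*Proof of (5).* Let $Z_t$ be the state of the exact permutation machine. Let $U_t\subseteq[W]$ be the set of states from which the actual suffix $X_{>t}$ leads to output 1. Then $Z_t$ and $U_t$ are independent, and $f(X)=\mathbf 1\{Z_t\in U_t\}$. Write $\pi_t$ and $\kappa_t$ for their laws.

A permutation of $[W]$ also permutes its subsets. Lemma 8 therefore applies to $Z_t$ with $n=W$, and to $U_t$ in reverse time with $n=2^W$.

At each cut, start with an optimal decoder and assign each prefix a label of least conditional error. This label can be chosen as a function of $Z_t$. Then reoptimize the decoder, choosing it as a function of the label and $U_t$. The resulting failure event has probability at most $\varepsilon$ and is a union of events $\{Z_t=z,U_t=U\}$. Each of these events has probability at most $\varepsilon$, so

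$$\mathcal F\subseteq\{\pi_t(Z_t)\kappa_t(U_t)\le\varepsilon\text{ for some }t\}. \tag{14}$$

Put $\ell=\lceil\log_2(1/\varepsilon)\rceil$. For $0\le j<\ell$, let $\tau_j$ be the first time at which $\pi_t(Z_t)\le2^{-j}$, with $\tau_j=\infty$ if there is none. Define

$$D_j=\{\kappa_t(U_t)\le2^{j+1}\varepsilon\text{ for some }t\text{ with }\tau_j\le t\le N\}.$$

The event $\{\tau_j=s\}$ depends only on $X_{\le s}$, whereas $(U_t)_{t\ge s}$ depends only on $X_{>s}$. Independence and two applications of Lemma 8 give

$$\mathbb P(D_j)\le(W2^{-j})(2^W2^{j+1}\varepsilon)=W2^{W+1}\varepsilon.$$

At a time witnessing (14), either $\pi_t(Z_t)\le\varepsilon$, or $2^{-j-1}<\pi_t(Z_t)\le2^{-j}$ for some $0\le j<\ell$. The first alternative has total probability at most $W\varepsilon$ by Lemma 8. The second implies $D_j$. Since $\varepsilon\le1/4$,

$$E_{\mathrm{joint}}(K)\le W\varepsilon+\ell W2^{W+1}\varepsilon\le W2^{W+2}\varepsilon\log_2(1/\varepsilon).$$

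Theorem 1 now gives (5). □

### B.3 The logarithm is necessary

*Proof of (6).* Let $m\ge1$ be the minimum in (6). Observe independent bits $A,B_1,C_1,\dots,B_m,C_m$, followed by constant padding. The bit $A$ is fair, and

$$\mathbb P\{B_i=1\}=b_i=2^{i-3}\varepsilon,\qquad\mathbb P\{C_i=1\}=c_i=2^{-i-2}.$$

Thus $b_ic_i=\varepsilon/32$ and $\sum_i(b_i+c_i)\le1/2$. In particular, $\prod_i(1-b_i)(1-c_i)\ge1/2$.

The target is $f=A\oplus\bigoplus_{i\le j}B_iC_j$. A state $(y,z)\in\{0,1\}^2$, initially zero, computes it by the updates

$$y\leftarrow y\oplus A,\qquad z\leftarrow z\oplus B_i,\qquad y\leftarrow y\oplus zC_i.$$

Each update is a permutation, and the output is $y$.

At any cut, send $y$ and decode as though $z=0$. An error requires some $B_j=1$ in the prefix and some $C_{j'}=1$ in the suffix. If $B_i$ is the last $B$-bit read, this has probability at most

$$\Big(\sum_{j\le i}b_j\Big)\Big(\sum_{j\ge i}c_j\Big)\le4b_ic_i\le\varepsilon.$$

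So $E_{\mathrm{cut}}(2)\le\varepsilon$.

Now fix a deterministic two-state machine. For each $i$, consider the eight inputs on which all bits except $A,B_i,C_i$ are zero. The four choices of $(A,B_i)$ leave four distinct functions of $C_i$. Two choices share a state after $B_i$, so the machine errs on one of these eight inputs.

If for some $i$ it errs on such an input with $B_i=C_i=0$, its error is at least $1/4$. Otherwise we obtain $m$ distinct erroneous inputs, each of probability at least $b_ic_i/4=\varepsilon/128$. Since $m\varepsilon\le1$, the error is at least $m\varepsilon/128$ in both cases. □
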